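\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ua}{\underline{\alpha}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Active Anomaly Detection with a\\ Risk-Sensitive Delay Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ processes is anomalous, and $K$ of them can be probed at a time. Normal and anomalous observations have known densities with finite, positive Kullback--Leibler divergences. Cohen and Zhao showed that when a unit of mean detection time costs $c\to0$, the minimal Bayes risk is asymptotic to $-c\log c/I^*$. We replace the mean of the detection time $\tau$ by $\theta^{-1}\log\E e^{\theta\tau}$, which increases from the mean at $\theta=0$ to the worst case at $\theta=\infty$. We give an explicit rate $I_\theta$, with $I_0=I^*$, and prove that for $K\ge2$ the minimal risk is asymptotic to $-c\log c/I_\theta$ for every $\theta$. For $K=1$ the same holds if $\theta$ is below an explicit threshold or the densities satisfy a sign condition; otherwise we prove optimality only among selection rules that do not depend on $c$. A deterministic index policy attains $I_\theta$ and $I^*$ simultaneously, so protection against long searches costs nothing in mean delay to first order. We also give a necessary and sufficient condition for one policy to attain $I_\theta$ on a whole interval $[0,\bar\theta]$.
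\end{abstract}

\begin{IEEEkeywords}
Anomaly detection, active hypothesis testing, controlled sensing, risk-sensitive control, error exponents.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A target is hidden in one of $M$ cells, of which a decision maker can probe $K$ per time step. A probe returns a sample with density $g$ if the cell holds the target and with density $f$ otherwise. The decision maker chooses the probes adaptively, stops at some time $\tau$, and names a cell. Cohen and Zhao~\cite{CZ} judged a strategy by the Bayes risk $P_e+c\,\E\tau$, where $P_e$ is the error probability. Their main theorem identifies the minimal risk as $c\to0$ and shows that a deterministic rule, the DGF policy, attains it.

This criterion says little about rare long searches. Such searches matter when damage compounds, as with an intrusion that spreads until it is located, or when an answer is due by a deadline. In this paper we strengthen the theorem of~\cite{CZ} to criteria that penalize them.

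\subsection{A Case of Risk-Sensitive Control}

We measure delay by $T_\theta=\theta^{-1}\log\E e^{\theta\tau}$, the usual certainty equivalent of risk-sensitive control. It is the mean of $\tau$ at $\theta=0$ and the largest possible value of $\tau$ at $\theta=\infty$.

At $\theta=0$ only typical sample paths matter. Along them the target soon takes the lead, and sampling effort can be allocated as if its location were known, as in Chernoff's theory~\cite{Chernoff}. For $\theta>0$ the risk is determined by exponentially unlikely paths, along which several cells may stay in contention for a positive fraction of the search. The policy must control these paths as well, and the lower bound must allow for every way of reacting to them.

\subsection{Main Results}

Throughout, $M$ and $K$ are fixed, and $f,g$ are known and have finite, positive Kullback--Leibler (KL) divergences. Let $\psi(s)=-\log\int f^{1-s}g^s$. For a probability vector $p$ on the cells, let $H(p)$ be the sum of the $K$ largest numbers $\psi(p_i)$. Put
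\[
J(\alpha)=\min\big\{H(p):\ \max_ip_i\le\alpha\ \text{ or }\ p_i=\alpha\text{ for some }i\big\},
\qquad \bar J(\alpha)=\max_{\alpha'\ge\alpha}J(\alpha').
\]
For $0<\theta<\infty$ our rate is
\[
I_\theta=\frac{\bar J(\alpha_\theta)}{1-\alpha_\theta},\qquad\text{where }\ \bar J(\alpha_\theta)=\theta\alpha_\theta .
\]
It tends to the rate $I^*$ of~\cite{CZ} as $\theta\to0$ and to $\max J$ as $\theta\to\infty$.

Theorem~\ref{th:main} shows that for $K\ge2$, all such $f,g$, and all $\theta\in[0,\infty]$,
\[
\inf\,(P_e+c\,T_\theta)\sim\frac{-c\log c}{I_\theta}.
\]
It also gives a deterministic policy that attains this risk while remaining asymptotically optimal for the risk of~\cite{CZ}. For $K=1$ the same is true if $\theta$ is below an explicit threshold or if $\psi(s)-\psi(1-s)$ keeps one sign on $[0,1/2]$. The sign condition holds for Gaussian mean shifts and for exponential and Poisson pairs. In the one remaining case the policy still attains $I_\theta$, but our lower bound covers only selection rules that do not depend on $c$, as those of DGF and of the Chernoff test do not.

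Theorem~\ref{th:dgf} compares the new policy with DGF. The constant stopping threshold of DGF is strictly suboptimal for all small $\theta>0$. If $\psi$ is symmetric, the DGF selection rule with a decreasing threshold is optimal for all $\theta$ at once. Theorem~\ref{th:range} shows that, in general, one policy can attain all the rates $I_\theta$ if and only if $\bar J$ is concave.

\subsection{Related Work}

The closest work is~\cite{CZ}, whose formula for the optimal risk is our case $\theta=0$. It was extended to heterogeneous cells in~\cite{HCZ} and to general bounds on the number of anomalies in~\cite{TF}. Higher-order terms of the expected sample size in sequential design were studied by Keener~\cite{Keener}, Lalley and Lorden~\cite{LL}, and recently Peng and Cheng~\cite{PC}. All these results concern the mean delay.

The other end point, $\theta=\infty$, amounts to finding the best error exponent with a fixed sample size. This is known for two hypotheses~\cite{Hayashi,NAV}, and for anomaly detection with $K=M$, where there is no control~\cite{LNV}. For more hypotheses with adaptive control, Nitinawarat, Atia and Veeravalli~\cite{NAV} gave upper and lower bounds and left the exact value open. Casta\~n\'on~\cite{Castanon} found an optimal fixed-horizon search rule for one probe and symmetric densities. Kartik, Nayyar and Mitra~\cite{KNM} studied fixed-horizon verification that no anomaly is present. Related exponents arise in block coding with feedback, from Berlekamp's thesis~\cite{Berlekamp} to the game characterization of Zong~\cite{Zong}.

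Between the end points, Poor~\cite{Poor} used an exponential delay penalty in change detection, and Lalitha and Javidi~\cite{LJ} studied binary tests that exceed a given length with exponentially small probability. Neither model has a choice of experiments. Our results concern this intermediate range together with both end points, for a controlled problem with any number of simultaneous probes.

Several tools are borrowed. Stopping boundaries that shrink with time go back to Anderson~\cite{Anderson} and Schwarz~\cite{Schwarz}. Bounding exponential functionals by subsolutions of a Hamilton--Jacobi equation is standard in risk-sensitive control and rare-event simulation; see~\cite{DW}. We smooth subsolutions by sup-convolution~\cite{CIL}, and our selection rule is in the spirit of extremal aiming in differential games~\cite{KS}. The new ingredients are the potential that defines the policy and the explicit subsolutions that match it.

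\subsection{Organization}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:policy} presents the policy, the main theorem and the comparison with DGF. Section~\ref{sec:range} treats a range of values of $\theta$. Section~\ref{sec:examples} evaluates the rates in examples, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

Fix $M\ge2$ and $1\le K\le M$. The target is in cell $m$ with prior probability $\pi_m>0$, and $\pi_{\min}=\min_m\pi_m$. Each probe returns a fresh independent sample, with density $g$ at the target and $f$ elsewhere. Our only standing assumption on the densities is
\begin{equation}\label{eq:KL}
0<D(g\|f)<\infty,\qquad 0<D(f\|g)<\infty .
\end{equation}
We write $\PP_m,\E_m$ when the target is in cell $m$, and $\PP,\E$ for the mixture under the prior.

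A strategy $\Gamma=(\tau,\delta,\phi)$ consists of a stopping time, a decision and a selection rule. The selection rule specifies, for every $n\ge0$, the set $\phi(n+1)$ of $K$ cells probed at time $n+1$ as a function of the information $\mathcal F_n$ available at time $n$. Randomization is allowed and is included in $\mathcal F_0$.

\subsection{Objective}

Let $P_e(\Gamma)=\sum_m\pi_m\PP_m(\delta\ne m)$, and let
\[
T_0(\Gamma)=\E\tau,\qquad T_\theta(\Gamma)=\frac1\theta\log\E e^{\theta\tau}\quad(0<\theta<\infty),\qquad T_\infty(\Gamma)=\operatorname{ess\,sup}\tau .
\]
For $c\in(0,1)$ we wish to minimize
\begin{equation}
R_\theta(\Gamma)=P_e(\Gamma)+c\,T_\theta(\Gamma).
\end{equation}
This risk is nondecreasing in $\theta$, and $R_0$ is the Bayes risk of~\cite{CZ}.

\subsection{Notations}

Put $b=-\log c$. Let $S_i(n)$ be the sum of the log-likelihood ratios (LLRs) $\log(g/f)$ observed in cell $i$ up to time $n$. Let $S(n)$ be the vector of these sums, and let the \emph{leader} $m(n)$ be the first cell with the largest sum. For $x\in\mathbb R^M$ we write $x_{(1)}\ge\dots\ge x_{(M)}$ for the ordered coordinates, $\bar x$ for their average, $|x|$ for the Euclidean norm, and
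\[
\Delta(x)=x_{(1)}-x_{(2)},\qquad W_\alpha(x)=\alpha x_{(1)}+(1-\alpha)x_{(2)}=x_{(2)}+\alpha\Delta(x).
\]

The rate $I^*=I^*(M,K)$ of~\cite{CZ} is the sum of the $K$ largest of the $M$ numbers
\begin{equation}\label{eq:Istar}
D(g\|f),\ \frac{D(f\|g)}{M-1},\ \dots,\ \frac{D(f\|g)}{M-1}.
\end{equation}
The function $\psi(s)=-\log\int f^{1-s}g^s$ is continuous and strictly concave on $[0,1]$ and smooth inside. It satisfies $\psi(0)=\psi(1)=0$, $\psi'(0+)=D(f\|g)$ and $\psi'(1-)=-D(g\|f)$. On the probability simplex $\Sigma\subset\mathbb R^M$ define
\[
H(p)=\max_{|A|=K}\sum_{i\in A}\psi(p_i),\qquad
\mathcal P_\alpha=\{p\in\Sigma:\ \max_ip_i\le\alpha\ \text{ or }\ p_i=\alpha\text{ for some }i\},
\]
and for $\alpha\in[0,1]$ put
\begin{equation}
J(\alpha)=\min_{p\in\mathcal P_\alpha}H(p),\qquad \bar J(\alpha)=\max_{\alpha\le\alpha'\le1}J(\alpha').
\end{equation}
By Lemma~\ref{lem:J}, $\bar J$ is continuous and nonincreasing and vanishes only at $1$. Hence for $0\le\theta<\infty$ the equation $\bar J(\alpha)=\theta\alpha$ has a unique root $\alpha_\theta$. Set $\alpha_\infty=0$ and
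\begin{equation}\label{eq:rate}
I_0=I^*,\qquad I_\theta=\frac{\bar J(\alpha_\theta)}{1-\alpha_\theta}\quad(0<\theta\le\infty).
\end{equation}
Lemma~\ref{lem:J} also gives $I_\theta\to I^*$ as $\theta\to0$. Finally, let $\hat\alpha$ be the largest maximizer of $J$, and put $\theta_s=J(\hat\alpha)/\hat\alpha>0$. Then $\theta<\theta_s$ exactly when $\bar J(\alpha_\theta)<\max J$.

\section{The Deterministic Tilted-Index Policy}
\label{sec:policy}

\subsection{The Tilted-Index Policy}

The policy is specified by one function on $[0,1]$.

\begin{definition}
A \emph{profile} is a continuous, concave, nonincreasing function $v:[0,1]\to[0,\infty)$ with $v(0)>0$ such that, for some $\ua\in(0,1)$, $v$ is constant on $[0,\ua]$ and $v\le J$ on $[\ua,1]$. It is a \emph{$\theta$-profile} if, in addition,
\[
v(\alpha_\theta)=\bar J(\alpha_\theta)\qquad\text{and}\qquad \lim_{\alpha\to1}\frac{v(\alpha)}{1-\alpha}=I^* .
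\]
\end{definition}

Lemma~\ref{lem:profile} constructs a $\theta$-profile for every $\theta\in[0,\infty]$.

Put $B_n=\sqrt{n+1}$. At time $n$ the tilted-index (TI) policy solves the strongly concave program
\begin{equation}\label{eq:weights}
p(n)=\arg\max_{p\in\Sigma}\Big\{p\cdot S(n)+n\,v(p_{m(n)})-\frac{B_n}{2}|p|^2\Big\}.
\end{equation}
It then probes the $K$ cells with the largest indices $\psi(p_i(n))$, breaking ties by cell number. This rule does not involve $c$. The stopping and decision rules are
\begin{equation}\label{eq:stop}
\tau=\min\Big\{n:\ \max_{0\le\alpha\le1}\big[\alpha\Delta(S(n))+n\,v(\alpha)\big]\ge b+\rho_n\Big\},\qquad \delta=m(\tau).
\end{equation}
To define the correction $\rho_n$, let $\ell=(\ell_1,\dots,\ell_K)$ be the LLRs of $K$ independent samples from $f$, let $Y=1+\sum_ke^{\ell_k}$, and put
\begin{equation}\label{eq:rho}
\epsilon_n=e^{I^*}\E_f\Big[Y\big(1-e^{-(|\ell|+I^*)^2/(2B_n)}\big)\Big],\qquad \rho_n=\frac{B_n}2+\sum_{k=0}^{n-1}\epsilon_k .
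\end{equation}
Since $\E_fY=K+1$, dominated convergence gives $\epsilon_n\to0$. Thus $\rho_n$ is increasing and $\rho_n=o(n)$.

Informally, $p(n)$ describes the most harmful way in which the data could deviate: cell $i$ would behave as if its density were proportional to $f^{1-p_i}g^{p_i}$. Probing that cell makes the deviation less likely at rate $\psi(p_i)$, and the policy collects the $K$ largest rates. Rule~\eqref{eq:stop} compares the lead $\Delta(S(n))$ with a threshold that, apart from the correction $\rho_n$, decreases with time.

\subsection{Performance Analysis}

\begin{theorem}[optimal risk-sensitive search]\label{th:main}
Assume~\eqref{eq:KL} and fix $\theta\in[0,\infty]$. Let $\Gamma^*$ be the TI policy with a $\theta$-profile, and let $c\to0$.
\begin{enumerate}
\item[(a)] We have $P_e(\Gamma^*)\le c$ and
\[
R_0(\Gamma^*)\sim\frac{-c\log c}{I^*}\sim\inf_\Gamma R_0(\Gamma),\qquad
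R_\theta(\Gamma^*)\le(1+o(1))\frac{-c\log c}{I_\theta}.
\]
\item[(b)] Suppose that $K\ge2$, or that $\theta<\theta_s$, or that $\psi(s)-\psi(1-s)$ does not change sign on $[0,1/2]$. Then
\[
R_\theta(\Gamma^*)\sim\frac{-c\log c}{I_\theta}\sim\inf_\Gamma R_\theta(\Gamma).
\]
\item[(c)] Without the conditions in (b), every family $(\Gamma_c)$ whose selection rule does not depend on $c$ satisfies
\[
\limsup_{c\to0}\frac{R_\theta(\Gamma_c)}{-c\log c}\ge\frac1{I_\theta}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}; here is an outline. We work under the measure $\PP_0$ that makes all cells normal. Up to constant factors, the error probability is $\E_0e^{S_{(2)}(\tau)}$ and the exponential moment is $\E_0e^{S_{(1)}(\tau)+\theta\tau}$. H\"older's inequality links both to $\E_0e^{W_\alpha(S(\tau))+\alpha\theta\tau}$.

For the lower bound we show that a suitable rate $\eta>\bar J(\alpha)$ cannot be sustained. Often one vector $p$ with $H(p)\le\eta$ proves this, because $e^{p\cdot S(n)+\eta n}$ is then a submartingale under every selection rule. For large $\theta$ one vector is not enough. Lemma~\ref{lem:structure} replaces $p\cdot x$ by piecewise linear functions of the LLRs and of the remaining time.

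For the upper bound, Lemma~\ref{lem:super} shows that the exponential of the optimal value in~\eqref{eq:weights} is a supermartingale up to a factor $e^{o(n)}$. This bounds $\E_0e^{W_\alpha(S(n))}$ for all $\alpha$ at once. The bound at $\alpha_\theta$ controls $T_\theta$, and the bounds near $\alpha=1$ control the mean.
\end{IEEEproof}

We do not know whether selection rules that depend on $c$ can beat $I_\theta$ when $K=1$, $\theta\ge\theta_s$ and the sign condition fails. The sign condition holds whenever $\psi''$ is monotone, since $\psi(s)-\psi(1-s)$ is then convex or concave on $[0,1/2]$ and vanishes at both ends. This covers Gaussian mean shifts and exponential and Poisson pairs.

\subsection{Comparison with the DGF Policy}

The DGF policy and the Chernoff test both stop when $\Delta(S(n))$ first reaches $b$. When $\psi$ is symmetric, DGF probes the $K$ cells with the largest LLR sums.

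\begin{theorem}\label{th:dgf}
Assume~\eqref{eq:KL}.
\begin{enumerate}
\item[(a)] Let $0<\theta\le J(1/2)$. If $\Gamma_c$ stops at $\inf\{n:\Delta(S(n))\ge b\}$, then, whatever its selection rule,
\[
\liminf_{c\to0}\frac{R_\theta(\Gamma_c)}{-c\log c}>\frac1{I_\theta}.
\]
\item[(b)] Suppose that $\psi(s)=\psi(1-s)$ for all $s$. Then $\hat\alpha\ge1/M$, and for $1/M\le\alpha\le1$,
\begin{equation}\label{eq:sym}
J(\alpha)=\min\Big\{\min(K,2)\,\psi(\alpha),\ \ \psi(\alpha)+(K-1)\psi\Big(\frac{1-\alpha}{M-1}\Big),\ \ K\psi\Big(\frac1M\Big)\Big\}.
\end{equation}
The DGF selection rule, combined with~\eqref{eq:stop} for $v=\bar J$, is asymptotically optimal for $R_\theta$ for every $\theta\in[0,\infty]$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:dgf}.
\end{IEEEproof}

\section{Extension to a Range of Risk Levels}
\label{sec:range}

By Theorem~\ref{th:main}, the rate $I^*$ is compatible with any one rate $I_\theta$. A designer who is unsure of $\theta$ would like a policy that attains many of these rates together.

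\begin{theorem}\label{th:range}
Assume~\eqref{eq:KL} and let $0<\bar\theta\le\infty$. There is a family $(\Gamma_c)$ with
\[
R_\theta(\Gamma_c)\le(1+o(1))\frac{-c\log c}{I_\theta}\qquad\text{for every }\theta\in[0,\bar\theta]
\]
if and only if $\bar J$ is concave on $[\alpha_{\bar\theta},1]$. In that case a TI policy has this property.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:range}.
\end{IEEEproof}

Concavity can fail because $H$ is a maximum over sets of cells, and different values of $\theta$ may call for different sets. The last example below is of this kind.

\section{Numerical Examples}
\label{sec:examples}

The numbers in this section are evaluations of our formulas, not simulations.

First let $f=N(0,1)$ and $g=N(\mu,1)$, so that $\psi(s)=Ds(1-s)$ with $D=\mu^2/2$. For $K=1$, \eqref{eq:sym} gives
\[
I_\theta=D-\theta\quad(\theta\le D/M),\qquad
\frac1{I_\theta}=\frac{M^2}{D(M-1)}-\frac1\theta\quad(\theta\ge D/M).
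\]
For $M=5$, $K=2$ and $D=1$ it gives $\theta_s\approx0.513$ and the following rates.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\theta$&$0$&$0.1$&$0.25$&$0.5$&$1$&$\infty$\\\hline
$I_\theta$&$1.250$&$1.166$&$1.045$&$0.859$&$0.471$&$0.320$\\\hline
\end{tabular}
\end{center}
For every $K\ge2$,
\[
I_\infty=D\min\Big\{\frac{K(M-1)}{M^2},\ \frac12\Big\}.
\]
Indeed, the first and third terms of~\eqref{eq:sym} give the upper bound, and substituting $\alpha=\min\{(K-1)/M,1/2\}$ gives equality. So once $K\ge M/2+1$, further probes do not improve the worst-case rate, although they still improve $I^*$.

Next take the first example of~\cite{CZ}: $M=5$, $K=1$, and exponential densities $f,g$ with rates $0.5$ and $10$. Here $\psi(s)=\log(1+19s)-s\log20$, and Theorem~\ref{th:main}(b) applies for every $\theta$.

If $\max_ip_i\le0.5$, the largest coordinate of $p$ lies in $[0.2,0.5]$. If $\max_ip_i\le0.54$, one of the two largest lies in $[0.115,0.5]$. Concavity of $\psi$ then gives $J(0.5)\ge0.853$ and $J(0.54)\ge0.813$. On the other hand,
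\[
J(0.52)\le H(0.52,0.12,0.12,0.12,0.12)\le0.830 .
\]
Thus $\bar J$, which equals $J$ on $[1/2,1]$, is not concave. By Theorem~\ref{th:range}, no policy is asymptotically optimal for all $\theta$ in this example.

\section{Conclusion}
\label{sec:conclusion}

The optimal rate of Cohen and Zhao is the end point of a family of rates $I_\theta$, all computed from the function $\psi$. Each is attained, together with $I^*$, by a deterministic index policy. Each is optimal among all strategies when $K\ge2$, and also when $K=1$ under the conditions of Theorem~\ref{th:main}(b). Our results are of first order. Higher-order terms for $\theta>0$ remain open, as does the remaining single-probe case for selection rules that depend on $c$.

\section{Appendix}

Let $\PP_0,\E_0$ refer to the model in which every cell has density $f$. If $\sigma$ is a bounded stopping time, then $\PP_m$ has density $e^{S_m(\sigma)}$ with respect to $\PP_0$ on $\mathcal F_\sigma$. Hence, for $\mathcal F_\sigma$-measurable $X\ge0$,
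\begin{equation}\label{eq:com}
\pi_{\min}\E_0\big[Xe^{S_{(1)}(\sigma)}\big]\le\E X\le\E_0\big[Xe^{S_{(1)}(\sigma)}\big].
\end{equation}
For the same reason, every $\mathcal F_\sigma$-measurable decision has error probability at least $\pi_{\min}\E_0e^{S_{(2)}(\sigma)}$, and the decision $m(\sigma)$ has error probability at most $\E_0e^{S_{(2)}(\sigma)}$. In particular, every strategy satisfies
\begin{equation}\label{eq:trunc}
\pi_{\min}\E_0e^{S_{(2)}(\sigma)}\le P_e+\PP(\tau>N)\qquad\text{for }\sigma=\tau\wedge N\text{ and for }\sigma=N.
\end{equation}
We write $\xi=S(n+1)-S(n)$. For $\mathcal F_n$-measurable $p\in\Sigma$,
\begin{equation}\label{eq:mgf}
\E_0[e^{p\cdot\xi}\mid\mathcal F_n]=\exp\Big\{-\sum_{i\in\phi(n+1)}\psi(p_i)\Big\}\ge e^{-H(p)} .
\end{equation}
Under $\PP_0$ we identify the $K$ probed coordinates of $\xi$ with the vector $\ell$ in~\eqref{eq:rho}. Then $|\xi|=|\ell|$ and $\max_ie^{\xi_i}\le Y$. We also put
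\[
\beta(s)=\frac{1-s}{M-1},\qquad h(s)=H(s,1-s,0,\dots,0).
\]
Thus $h(s)=\psi(s)+\psi(1-s)$ if $K\ge2$, and $h(s)=\max\{\psi(s),\psi(1-s)\}$ if $K=1$. In particular, $h$ is concave on $[0,1/2]$ if $K\ge2$ or if the sign condition holds.

\subsection{Properties of the Rate Function}

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(a)] $J$ is continuous, $J(0)=J(1)=0$, $J>0$ on $(0,1)$, and $\bar J=J$ on $[1/2,1]$.
\item[(b)] $J(\alpha)\le(1-\alpha)I^*$, and $J(\alpha)/(1-\alpha)\to I^*$ as $\alpha\to1$.
\item[(c)] For each $\alpha\in(0,1)$ there is $\epsilon>0$ such that
\[
J\big(1-t(1-\alpha)\big)\ge tJ(\alpha)+\epsilon\min(t,1-t),\qquad 0\le t\le1 .
\]
In particular, $J(\alpha)/(1-\alpha)$ is strictly increasing on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The function $H$ is continuous and symmetric, and it vanishes exactly at the vertices of $\Sigma$. Its minimum over $\{p_1=\alpha\}$ is continuous on $[0,1]$. Its minimum over $\{\max_ip_i\le\alpha\}$ is continuous on $[1/M,1]$, and at $1/M$ it is no smaller than the first minimum. So $J$ is continuous. The compact set $\mathcal P_\alpha$ contains a vertex exactly when $\alpha\in\{0,1\}$. For $\alpha\ge1/2$ we have $\mathcal P_\alpha=\{\max_ip_i\le\alpha\}$, which grows with $\alpha$.

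(b) The upper bound follows by evaluating $H$ at $(\alpha,\beta(\alpha),\dots,\beta(\alpha))$ and using $\psi(s)\le sD(f\|g)$ and $\psi(s)\le(1-s)D(g\|f)$. As $\alpha\to1$, a minimizer therefore approaches the set of vertices. After relabeling it is $(1-\lambda,\lambda q)$, where $1-\alpha\le\lambda\to0$ and $q$ is a probability vector. Its $H$-value is $\lambda(G(q)+o(1))$, where $G(q)$ is the sum of the $K$ largest entries of $(D(g\|f),D(f\|g)q)$. The function $G$ is convex and symmetric. So it is smallest at the uniform vector, where it equals $I^*$.

(c) Let $\mathbf e_1=(1,0,\dots,0)$. For $p\in\Sigma$ with $p_1=\alpha$ and a set $A$ attaining $H(p)$, put
\[
\chi(t)=\sum_{i\in A}\psi\big(((1-t)\mathbf e_1+tp)_i\big).
\]
Then $\chi(0)=0$, $\chi(1)\ge J(\alpha)>0$, and $\chi$ is strictly concave. The pairs $(p,A)$ form a compact set, so $\chi(1/2)-\chi(1)/2\ge\epsilon/2$ for a common $\epsilon\in(0,J(\alpha)]$. By concavity,
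\[
H\big((1-t)\mathbf e_1+tp\big)\ge\chi(t)\ge tJ(\alpha)+\epsilon\min(t,1-t).
\]
The right side is nondecreasing in $t$ and equals $J(\alpha)$ at $t=1$.

Now let $0<t<1$, $\alpha'=1-t(1-\alpha)$ and $p'\in\mathcal P_{\alpha'}$. If $\max_ip'_i\le\alpha$, then $H(p')\ge J(\alpha)$. Otherwise some coordinate of $p'$, say the first, lies in $(\alpha,\alpha']$. Then $p'=(1-t')\mathbf e_1+t'p$ with $p\in\Sigma$, $p_1=\alpha$ and $t'\in[t,1)$. The claim follows in both cases.
\end{IEEEproof}

\begin{lemma}\label{lem:profile}
A $\theta$-profile exists for every $\theta\in[0,\infty]$.
\end{lemma}

\begin{IEEEproof}
Every $\theta$-profile is a $0$-profile, so let $\theta>0$. Let $\ua\in(0,1)$ maximize $J$ on $[\alpha_\theta,1]$, and put
\[
F(t)=J\big(1-t(1-\ua)\big)-tJ(\ua).
\]
By Lemma~\ref{lem:J}, $F(t)\ge\epsilon\min(t,1-t)$, and $F(t)/t\to d=(1-\ua)I^*-J(\ua)>0$ as $t\to0$. Let $d_k=dk/(k+1)$. Choose $1>t_1>t_2>\cdots\to0$ with $F(t)\ge d_kt$ on $[0,t_k]$. Define
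\[
L_0(t)=\epsilon t_1(1-t),\qquad L_k(t)=d_{k-1}t+(d_k-d_{k-1})t_{k+1}\quad(k\ge1),\qquad L=\inf_{k\ge0}L_k .
\]
We have $L_0\le F$ on $[t_1,1]$ and $L_k\le F$ on $[t_{k+1},t_k]$. So $L$ is concave and Lipschitz, with $0\le L\le F$ and $L(0)=L(1)=0$. Each $L_k(0)$ is positive and $L_k(t)\ge d_{k-1}t$, so $L(t)/t\to d$ as $t\to0$.

Set $v(1-t(1-\ua))=tJ(\ua)+L(t)$ for $t\in[0,1]$, and $v=J(\ua)$ on $[0,\ua]$. On $[\ua,1]$ the function $v$ is concave and $v\le J\le J(\ua)=v(\ua)$, so it is nonincreasing. Hence $v$ is a $\theta$-profile.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\subsubsection{The Asymptotic Lower Bound on the Risk}

Call $u:[0,\infty)\times\mathbb R^M\to\mathbb R$ \emph{regular} if it is Lipschitz in $t$, uniformly in $x$, and
\[
\min_iy_i\le u(t,x+y)-u(t,x)\le\max_iy_i\qquad\text{for all }t,x,y .
\]
Coordinates and order statistics are regular. Regularity is preserved by convex combinations, minima, maxima, and adding an affine function of $t$.

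A pair $(-r,p)$ is a \emph{supergradient} of $u$ at $(t,x)$, where $t>0$, if
\[
u(t+s,x+y)\le u(t,x)-rs+p\cdot y+o(|s|+|y|).
\]
For regular $u$ this forces $p\cdot y\ge\min_iy_i$ for all $y$, so $p\in\Sigma$. We use the same terms for functions of $x$ alone.

Two elementary facts will be used repeatedly. If $u\ge\tilde u$ near a point, with equality at that point, then every supergradient of $u$ there is a supergradient of $\tilde u$. Every supergradient of a minimum of finitely many affine functions is a convex combination of their gradients.

\begin{definition}
A \emph{subsolution} is a regular $u$ all of whose supergradients $(-r,p)$ satisfy $H(p)\le r$. An \emph{$(a,\eta)$-barrier} is a function $U(x)$ such that $U(0)=0$, $U\le W_a$, and $U(x)-\eta t$ is a subsolution. A \emph{deadline barrier of level $\eta$} is a subsolution with $u(0,x)\le x_{(2)}$ and $u(t,0)\ge-\eta t$.
\end{definition}

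\begin{lemma}\label{lem:verify}
If $u$ is a subsolution, then, as $N\to\infty$,
\[
\E_0\exp u(N-\sigma,S(\sigma))\ge\exp\{u(N,0)-o(N)\},
\]
uniformly over selection rules and stopping times $\sigma\le N$.
\end{lemma}

\begin{IEEEproof}
For $B>0$ put $\gamma_B=e^{\max H}\E_f[Y(1-e^{-(1+|\ell|^2)/(2B)})]$, which tends to $0$ as $B\to\infty$. By~\eqref{eq:mgf} and $e^{p\cdot\xi}\le Y$,
\begin{equation}\label{eq:step}
\E_0\big[e^{p\cdot\xi-(1+|\xi|^2)/(2B)}\mid\mathcal F_n\big]\ge(1-\gamma_B)e^{-H(p)},\qquad p\in\Sigma .
\end{equation}
Let $C$ be the Lipschitz constant of $u$ in $t$, and define
\[
u^B(t,x)=\max_{t'\ge0,\;x'}\Big\{u(t',x')-\frac{(t'-t)^2+|x'-x|^2}{2B}\Big\}.
\]
Then $u\le u^B\le u+B(1+C^2)/2$, and a maximizer satisfies $|t'-t|\le2CB$.

If $t\ge2CB+1$, then $t'>0$. With $r=(t-t')/B$ and $p=(x'-x)/B$, the pair $(-r,p)$ is a supergradient of $u$ at $(t',x')$, so $H(p)\le r$. Using the same $(t',x')$ as a candidate at $(t-1,x+\xi)$ gives
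\[
u^B(t-1,x+\xi)\ge u^B(t,x)+r+p\cdot\xi-\frac{1+|\xi|^2}{2B}.
\]
By~\eqref{eq:step}, for large $B$ the process
\[
(1-\gamma_B)^{-n}\exp u^B(N+2CB-n,S(n)),\qquad 0\le n\le N,
\]
is a $\PP_0$-submartingale. Apply optional stopping and take $B=\sqrt N$. The total loss in the exponent is $O(B)-N\log(1-\gamma_B)=o(N)$.
\end{IEEEproof}

\begin{lemma}\label{lem:glue}
Let $U$ be an $(a,\eta)$-barrier and let $V$ be a subsolution with $V(0,x)\le x_{(2)}$. Suppose that for some $\kappa>0$ we have $V(t,x)\ge U(x)-\eta t$ whenever $\Delta(x)=\kappa t$. Then a deadline barrier of level $\eta$ exists.
\end{lemma}

\begin{IEEEproof}
Put $u=\max\{V,U-\eta t\}$ where $\Delta(x)\le\kappa t$, and $u=V$ elsewhere. The two definitions agree on the interface. Since $\Delta$ is piecewise linear, any line segment splits into finitely many pieces on each of which one definition applies. Hence $u$ is regular.

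We have $u\ge V$ everywhere, so at a point where $u=V$ every supergradient of $u$ is one of $V$. At a point where $u>V$ we have $\Delta(x)<\kappa t$, and every supergradient of $u$ is one of $U-\eta t$. So $u$ is a subsolution. Clearly $u(t,0)\ge-\eta t$. Finally $u(0,x)\le x_{(2)}$, because $U(x)\le W_a(x)=x_{(2)}$ when $\Delta(x)=0$.
\end{IEEEproof}

The next lemma locates the small values of $H$ on a slice of the simplex. For $0\le s\le1/M$ put
\[
h_1(s)=\psi(1-(M-1)s)+(K-1)\psi(s),\qquad h_2(s)=K\psi(\beta(s)).
\]

\begin{lemma}\label{lem:slice}
Let $K\ge2$, and let $p\in\Sigma$ satisfy $p_1=s$ and $p_2\ge\dots\ge p_M$.
\begin{enumerate}
\item[(a)] $\sum_{i=1}^K\psi(p_i)\ge\psi(s)+\min\{\psi(1-s),(K-1)\psi(\beta(s))\}$.
\item[(b)] If $1/M\le s\le1/2$, then $H(p)\ge\min\{h(s),H(s,\beta(s),\dots,\beta(s))\}$.
\item[(c)] If $s\le1/M$ and $K<M$, then $H(p)\ge\min\{h(s),h_1(s),h_2(s)\}$.
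\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $\beta=\beta(s)$.

(a) The sum is concave in $p$. The extreme points of the constraint set spread the mass $1-s$ equally over $p_2,\dots,p_{k+1}$, for $1\le k\le M-1$. There the sum equals $\psi(s)+\min(k,K-1)\psi((1-s)/k)$. For $k\le K-1$ use $k\psi((1-s)/k)\ge\psi(1-s)$. For $k\ge K-1$, the value $\psi((1-s)/k)$ is at least the smaller of its values at $k=K-1$ and $k=M-1$.

(b) If $\psi(\beta)\ge\psi(1-s)$, the bound in (a) is $h(s)$. Otherwise $\beta\le s\le1-s$ and concavity give $\psi(s)\ge\psi(\beta)$. Then $\psi(s)+(K-1)\psi(\beta)=H(s,\beta,\dots,\beta)$.

(c) Put $z=p_{K+1}$ and $\nu=\sum_{i=2}^Kp_i-(K-2)z$. Since $p_2,\dots,p_K\ge z$, concavity gives
\[
H(p)\ge\psi(\nu)+(K-2)\psi(z)+\max\{\psi(s),\psi(z)\}.
\]
Also $\nu\ge z\ge0$ and $1-s-(M-2)z\le\nu\le1-s-(K-1)z$. So $(z,\nu)$ lies in the possibly degenerate triangle with vertices $(0,1-s)$, $(\beta,\beta)$ and $(\frac{1-s}K,\frac{1-s}K)$.

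Cut the triangle along $z=s$. As $s\le\beta$, this adds the vertices $(s,1-(M-1)s)$ and $(s,1-Ks)$. Bound the maximum below by $\psi(s)$ where $z\le s$ and by $\psi(z)$ where $z\ge s$. The resulting bound is concave on each part. Its values at the five vertices are
\[
h(s),\quad h_2(s),\quad K\psi\Big(\frac{1-s}K\Big),\quad h_1(s),\quad \psi(1-Ks)+(K-1)\psi(s).
\]
By Jensen's inequality the third value is at least the fifth. The fifth is at least $\min\{h(s),h_1(s)\}$, because $1-Ks$ lies between $1-(M-1)s$ and $1-s$.
\end{IEEEproof}

\begin{lemma}\label{lem:structure}
Let $0\le\alpha<1$ and $\eta>\bar J(\alpha)$. At least one of the following holds.
\begin{enumerate}
\item[(i)] There is an $(\alpha,\eta)$-barrier.
\item[(ii)] There is a deadline barrier of level $\eta$.
\item[(iii)] We have $\eta<\max h$, and there is an $(a_1,\eta)$-barrier, where $a_1\in(0,1/2)$ is the smallest root of $h=\eta$.
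\end{enumerate}
If $h$ is concave on $[0,1/2]$, then (iii) implies (ii).
\end{lemma}

\begin{IEEEproof}
Let $C\subset\{H\le\eta\}$ be a polytope that contains, for each $i$, a point with $p_i\le a$. Then $U_C(x)=\min_{p\in C}p\cdot x$ is an $(a,\eta)$-barrier. Indeed, its supergradients lie in $C$, and $p\cdot x\le W_a(x)$ whenever $x_i=x_{(1)}$ and $p_i\le a$.

If $\eta\ge\max h$, an edge of $\Sigma$ serves as $C$ and (i) holds. Otherwise put $a=\max(\alpha,a_1)$, so that $J<\eta$ on $[a,1]$. It suffices to construct an $(a,\eta)$-barrier or to prove (ii).

If some $p$ has $\max_ip_i\le a$ and $H(p)\le\eta$, take $C=\{p\}$. Assume from now on that there is no such point. Since $J(a)<\eta$, it follows that $a<1/2$ and that there is $p^\circ\in\Sigma$ with $p^\circ_1=a$ and $H(p^\circ)<\eta$.

\emph{Case 1: $K=1$.} Let $s_-<s_+$ be the roots of $\psi=\eta$, so that $a_1=\min(s_-,1-s_+)$. No coordinate of $p^\circ$ lies in $[s_-,s_+]$.

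If $a>s_+$, let $C$ be the segment from $(a,1-a,0,\dots,0)$ to $(1-a,a,0,\dots,0)$. If $a<s_-$, then no coordinate of $p^\circ$ exceeds $s_+$, since that would give $a<1-s_+$ and hence $a<a_1$. So all coordinates are below $s_-$, and we let $C$ be the convex hull of the permutations of $p^\circ$. In both cases $U_C$ is an $(a,\eta)$-barrier.

\emph{Case 2: $K\ge2$.}

\emph{Step 1: Reduction.} Now $h$ is concave and symmetric, so $h\ge\eta$ on $[a,1/2]$. If $K=M$, subadditivity of $\psi$ would give $H(p^\circ)\ge h(a)\ge\eta$. So $2\le K<M$. If $a\ge1/M$, Lemma~\ref{lem:slice}(b) would give $H(a,\beta(a),\dots,\beta(a))<\eta$, which we have excluded. So $a<1/M$.

For $s\in[a,1/M]$, the minimum of $H$ over $\{p_1=s\}$ is $J(s)<\eta\le h(s)$. Lemma~\ref{lem:slice}(b) and (c) give
\begin{equation}\label{eq:reduction}
K\psi(1/M)<\eta\le h(1/M),\qquad \min(h_1,h_2)<\eta\ \text{ on }[a,1/M].
\end{equation}
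The first statement implies $\psi(1-1/M)>\psi(1/M)$. Hence $\psi$ increases on $[0,1/M]$, and $\psi\ge\psi(1/M)$ on $[1/M,1-1/M]$.

\emph{Step 2: A barrier from $h_2$.} Since $h_2(1/M)<\eta$, there is a smallest $a_2\in[a,1/M]$ with $h_2(a_2)\le\eta$. Put $\beta=\beta(a_2)\in[1/M,1/2]$. The function $\psi$ increases on $[0,\beta]$. Otherwise $\psi(1-a_2)<\psi(\beta)$, and together with $\psi(a_2)\le\psi(\beta)$ this would give $h(a_2)<2\psi(\beta)\le\eta$.

Let $C$ be the convex hull of the permutations of $(a_2,\beta,\dots,\beta)$. Then $H\le K\psi(\beta)\le\eta$ on $C$, so $U_C$ is an $(a_2,\eta)$-barrier. It satisfies
\begin{equation}\label{eq:UC}
U_C(x)=a_2x_{(1)}+\beta\sum_{i\ge2}x_{(i)}\le\bar x-\Big(\frac1M-a_2\Big)\Delta(x).
\end{equation}
If $a_2=a$ we are done. Otherwise \eqref{eq:reduction} and continuity give $h_1\le\eta$ on $[a,a_2]$.

For $0\le s\le1/M$, let $q^i(s)$ have $1-(M-1)s$ in position $i$ and $s$ elsewhere. Then
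\begin{equation}\label{eq:q}
q^i(s)\cdot x=Ms\,\bar x+(1-Ms)x_i,\qquad H(q^i(s))=\max\{h_1(s),K\psi(s)\},\qquad K\psi(s)<\eta .
\end{equation}

\emph{Step 3: Suppose $h_1\le\eta$ on all of $[a,1/M]$.} Put
\[
U(x)=\min\{\bar x,\ Ma\,\bar x+(1-Ma)x_{(2)}\}.
\]
This function is regular, $U(0)=0$, and $U\le W_a$. Let $p$ be a supergradient at $x$. There are three possibilities.
\begin{itemize}
\item If $x_{(2)}>\bar x$, then $U$ equals the average near $x$, so $p$ is uniform.
\item If all coordinates of $x$ are equal, lowering one of them by $\epsilon$ lowers $U$ by $\epsilon/M$, as $M\ge3$. So every $p_i\le1/M$, and $p$ is uniform.
\item Otherwise $x_{(2)}\le\bar x<x_{(1)}$. Choose $i$ with $x_i=x_{(2)}$. For $x'$ near $x$ we have $x'_{(2)}\ge x'_i$, and so $U(x')\ge\min\{q^i(1/M)\cdot x',q^i(a)\cdot x'\}$, with equality at $x$. Thus $p=q^i(s)$ for some $s\in[a,1/M]$.
\end{itemize}
In each case $H(p)\le\eta$ by~\eqref{eq:q}. So $U$ is an $(a,\eta)$-barrier.

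\emph{Step 4: Suppose $h_1>\eta$ somewhere in $(a_2,1/M]$.} Since $h_1$ is concave, there is $a_3\in[a_2,1/M)$ with $h_1(a_3)=\eta$ and $\kappa=h_1'(a_3)>0$. Put $L(s)=\eta+\kappa(s-a_3)$. We claim that
\begin{equation}\label{eq:line}
H(q^i(s))\le L(s),\qquad 0\le s\le1/M .
\end{equation}
Concavity gives $h_1\le L$, and $K\psi(s)<\eta\le L(s)$ for $s\ge a_3$.

It remains to bound $K\psi(s)$ for $s\le a_3$. Put $\mu=1-(M-1)a_3$, so that $a_3<\mu<1-a_3$. From $h_1(a_3)=\eta\le h(a_3)$ we get $\psi(\mu)\le\psi(1-a_3)$. So $\psi$ increases on $[0,\mu]$, and
\[
\kappa=(K-1)\psi'(a_3)-(M-1)\psi'(\mu)\le(K-1)\psi'(a_3).
\]
Therefore, for $s\le a_3$,
\[
K\psi(s)\le\psi(\mu)+(K-1)\big[\psi(a_3)+\psi'(a_3)(s-a_3)\big]\le L(s).
\]
This proves~\eqref{eq:line}. Now define
\[
V(t,x)=\min\{x_{(2)}-L(0)t,\ \bar x-L(1/M)t\}.
\]
Let $t>0$. Where the second term is strictly smaller, $V$ is locally that affine function. At any other point $x_{(2)}<\bar x$, so the largest coordinate is unique. Replacing $x_{(2)}$ by a coordinate $x_i$ that attains it then gives a local lower bound with equality at the point. So every supergradient of $V$ has the form $(-L(s),q^i(s))$, and $V$ is a subsolution by~\eqref{eq:line}.

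When $\Delta(x)=\kappa t$,
\[
V(t,x)+\eta t=\min\Big\{W_{a_3}(x),\ \bar x-\Big(\frac1M-a_3\Big)\Delta(x)\Big\}\ge U_C(x),
\]
by $a_3\ge a_2$ and~\eqref{eq:UC}. Lemma~\ref{lem:glue} gives (ii). This finishes Case 2.

\emph{The last assertion.} Suppose that (iii) holds and that $h$ is concave on $[0,1/2]$. Let $L(s)=\eta+\kappa(s-a_1)$ be a supporting line of $h$ on that interval at $a_1$. Then $\kappa>0$, because $\max h>\eta$. By the symmetry of $h$, we have $h\le L$ on all of $[0,1]$. The function
\[
V(t,x)=\min\{x_{(2)}-L(0)t,\ x_{(1)}-L(1)t\}=\max_{i\ne k}\min\{x_k-L(0)t,\ x_i-L(1)t\}
\]
is therefore a subsolution. It equals $W_{a_1}(x)-\eta t$ when $\Delta(x)=\kappa t$. Lemma~\ref{lem:glue} again gives (ii).
\end{IEEEproof}

We now turn these barriers into probability estimates.

\begin{lemma}\label{lem:alt}
Let $0\le\alpha<1$ and $\eta>\bar J(\alpha)$. Consider the following statements.
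\begin{enumerate}
\item[(A)] $\E_0e^{W_\alpha(S(\sigma))+\eta\sigma}\ge e^{-o(N)}$, uniformly over selection rules and stopping times $\sigma\le N$.
\item[(B)] $\E_0e^{S_{(2)}(N)}\ge e^{-\eta N-o(N)}$, uniformly over selection rules.
\item[(B$'$)] $\limsup_NN^{-1}\log\E_0e^{S_{(2)}(N)}\ge-\eta$ for each fixed selection rule.
\end{enumerate}
Then (A) or (B$'$) holds. If $h$ is concave on $[0,1/2]$, then (A) or (B) holds. If $\eta<\max J$, then (A) holds.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:verify}, alternative (i) of Lemma~\ref{lem:structure} gives (A), and (ii) gives (B) and hence (B$'$). This proves the second assertion. For the first we must show that (iii) implies (B$'$).

Suppose instead that (iii) holds and that some selection rule has $y_n:=\E_0e^{S_{(2)}(n)}\le C_0e^{-\eta'n}$ for all $n$, with $\eta'>\eta$. For $z>0$ put
\[
U_z(x)=x_{(2)}+a_1\min\{\Delta(x),z\},\qquad U_z^B(x)=\max_{x'}\Big\{U_z(x')-\frac{|x'-x|^2}{2B}\Big\}.
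\]
The function $U_z$ is regular, and $U_z\le U_z^B\le U_z+B/2$. Take a point with $\Delta>0$, whose two largest coordinates are $i$ and $k$ in that order. Near it, $U_z(x)\ge\min\{a_1x_i+(1-a_1)x_k,\ x_k+a_1z\}$, with equality at the point. So each supergradient $p$ there has $H(p)=h(s)\le\eta$ for some $s\in[0,a_1]$.

A maximizer in $U_z^B(x)$ has the form $x'=x+Bp$, where $p\in\Sigma$ is a supergradient at $x'$. If $\Delta(x)>B$, then $\Delta(x')>0$. As in Lemma~\ref{lem:verify}, \eqref{eq:step} then gives
\[
\E_0\big[e^{U_z^B(S(n+1))}\mid\mathcal F_n\big]\ge(1-\gamma_B)e^{-\eta}\,e^{U_z^B(S(n))}\qquad\text{on }\{\Delta(S(n))>B\}.
\]
If $\Delta(x)\le B$, then $U_z^B(x)\le x_{(2)}+B$.

Fix $B$ so large that $0<q:=e^\eta/(1-\gamma_B)<e^{\eta'}$. The numbers $w_n=\E_0e^{U_z^B(S(n))}$ satisfy $w_n\le qw_{n+1}+e^By_n$ and $w_n\le e^{z+B}y_n$. Iterating the first inequality and using the second for the remainder gives
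\[
w_n\le e^B\sum_{k\ge0}q^ky_{n+k}\le C_1e^{-\eta'n},
\]
with $C_1$ independent of $z$. Letting $z\to\infty$ yields $\E_0e^{W_{a_1}(S(n))}\le C_1e^{-\eta'n}$. This contradicts Lemma~\ref{lem:verify} applied to the $(a_1,\eta)$-barrier.

For the third assertion we use Lemma~\ref{lem:super} below, whose proof is independent of this subsection. The TI selection rule with an $\infty$-profile has $\E_0e^{S_{(2)}(N)}\le e^{\rho_N-N\max J}$. This excludes (B$'$) when $\eta<\max J$.
\end{IEEEproof}

\emph{The lower bound for $\theta>0$.} Put $\eta_\theta=\bar J(\alpha_\theta)$. By~\eqref{eq:rate}, $1/\eta_\theta=1/I_\theta+1/\theta$, where $1/\infty=0$. Suppose that $R_\theta(\Gamma_c)\le cb/I'$ along a sequence $c\to0$, for some $I'>I_\theta$. Define $\eta'>\eta_\theta$ by $1/\eta'=1/I'+1/\theta$, and put $N=\lceil b/\eta'\rceil$ and $\sigma=\tau\wedge N$.

We have $P_e\le cb/I'$ and $T_\theta\le b/I'$. Markov's inequality gives $\PP(\tau>N)\le c$ when $\theta<\infty$, and this probability is zero when $\theta=\infty$. By~\eqref{eq:trunc},
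\begin{equation}\label{eq:small}
\E_0e^{S_{(2)}(\sigma)}\le e^{-b+o(b)},\qquad \E_0e^{S_{(2)}(N)}\le e^{-\eta'N+o(N)}.
\end{equation}
Choose $\eta\in(\eta_\theta,\eta')$, with $\eta<\max J$ if $\theta<\theta_s$. Put $\alpha=\eta/\theta$. Then $\alpha_\theta\le\alpha<1$, so $\eta>\bar J(\alpha)$.

The second bound in~\eqref{eq:small} excludes (B). If $\theta=\infty$, then $\alpha=0$ and the same bound excludes (A). If $\theta<\infty$, then H\"older's inequality, \eqref{eq:com} and~\eqref{eq:small} give
\begin{align*}
\E_0e^{W_\alpha(S(\sigma))+\eta\sigma}
&\le\big(\E_0e^{S_{(2)}(\sigma)}\big)^{1-\alpha}\big(\E_0e^{S_{(1)}(\sigma)+\theta\sigma}\big)^{\alpha}\\
&\le\exp\{-(1-\alpha)b+\eta b/I'+o(b)\}=\exp\{-(1-\eta/\eta')b+o(b)\},
\end{align*}
which excludes (A). Under any condition in Theorem~\ref{th:main}(b), this contradicts Lemma~\ref{lem:alt}. Hence $\inf_\Gamma R_\theta(\Gamma)\ge(1-o(1))cb/I_\theta$.

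If part (c) failed, then $R_\theta(\Gamma_c)\le cb/I'$ would hold for all small $c$ with one selection rule. Taking $c=e^{-\eta'N}$ would give the second bound in~\eqref{eq:small} for all large $N$. Both (A) and (B$'$) would then be excluded, again contradicting Lemma~\ref{lem:alt}.

\emph{The lower bound for $\theta=0$.} We include the standard argument, which needs only~\eqref{eq:KL}. It suffices to consider strategies with $R_0=O(cb)$, whose error probabilities are all $O(cb)$. Let $N_i$ be the number of probes of cell $i$. The change-of-measure inequality~\cite[Lemma 1]{KCG} states that, for $k\ne m$,
\[
D(g\|f)\,\E_mN_m+D(f\|g)\,\E_mN_k
\]
is at least the KL divergence between the Bernoulli laws with parameters $\PP_m(\delta=m)$ and $\PP_k(\delta=m)$. That divergence is at least $(1-o(1))b$. Averaging over $k\ne m$ and using~\eqref{eq:Istar} gives $I^*\E_m\tau\ge(1-o(1))b$. So $\inf_\Gamma R_0(\Gamma)\ge(1-o(1))cb/I^*$.

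\subsubsection{Asymptotic Performance of the TI Policy}

Fix a profile $v$. By concavity and Lemma~\ref{lem:J}(b), $v$ is Lipschitz with constant $I^*$, and $v\le I^*$.

\begin{lemma}\label{lem:super}
The TI selection rule satisfies
\begin{equation}\label{eq:drift}
\sum_{i\in\phi(n+1)}\psi(p_i(n))\ge v\big(p_{m(n)}(n)\big)\qquad\text{for all }n .
\end{equation}
Under any selection rule satisfying~\eqref{eq:drift}, every bounded stopping time $\sigma$ satisfies
\begin{equation}\label{eq:master}
\E_0\exp\Big\{\max_{0\le\alpha\le1}\big[W_\alpha(S(\sigma))+\sigma v(\alpha)\big]-\rho_\sigma\Big\}\le1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $x=S(n)$, $m=m(n)$ and $p^*=p(n)$. If $p^*_m\ge\ua$, then $H(p^*)\ge J(p^*_m)\ge v(p^*_m)$.

If $p_m^*<\ua$, then $v$ is constant near $p_m^*$. So $p^*$ is a local maximizer, and hence the unique maximizer, of $p\cdot x-B_n|p|^2/2$ on $\Sigma$. Exchanging two coordinates shows that $x_i\ge x_k$ implies $p_i^*\ge p_k^*$. Thus $\max_ip_i^*=p_m^*<\ua$, and $H(p^*)\ge J(\ua)\ge v(p_m^*)$. The TI rule attains $H(p^*)$, so~\eqref{eq:drift} holds.

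For~\eqref{eq:master}, define
\[
\Phi_n^i(x)=\max_{p\in\Sigma}\Big\{p\cdot x+nv(p_i)-\frac{B_n}2|p|^2\Big\},\qquad \Phi_n=\min_i\Phi_n^i .
\]
If $x_i\ge x_k$, then $\Phi_n^i(x)\le\Phi_n^k(x)$. To see this, take a maximizer $p$ for $\Phi_n^i(x)$. If $p_k\le p_i$, use it in $\Phi_n^k(x)$ and recall that $v$ is nonincreasing. Otherwise first exchange $p_i$ and $p_k$, which does not decrease $p\cdot x$.

So $\Phi_n(x)=\Phi_n^m(x)$. Placing weights $\alpha$ and $1-\alpha$ on the two largest coordinates gives
\begin{equation}\label{eq:PhiLow}
\Phi_n(x)\ge W_\alpha(x)+nv(\alpha)-B_n/2\qquad\text{for all }\alpha\in[0,1].
\end{equation}
Next we use $\Phi_{n+1}\le\Phi_{n+1}^m$, the inequality $B_{n+1}\ge B_n$, and the $B_n$-strong concavity of the objective in~\eqref{eq:weights}. They give
\begin{align*}
\Phi_{n+1}(x+\xi)-\Phi_n(x)
&\le\max_{p\in\Sigma}\Big\{p\cdot\xi+v(p_m)-\frac{B_n}2|p-p^*|^2\Big\}\\
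&\le\min\big\{p^*\cdot\xi+v(p_m^*)+\zeta,\ \ I^*+\log Y\big\},
\end{align*}
where $\zeta=(|\xi|+I^*)^2/(2B_n)$. For $y,y'\ge0$ we have $\min\{ye^\zeta,y'\}\le y+y'(1-e^{-\zeta})$. Together with \eqref{eq:rho}, \eqref{eq:mgf} and~\eqref{eq:drift}, this yields
\[
\E_0\big[e^{\Phi_{n+1}(S(n+1))-\Phi_n(S(n))}\mid\mathcal F_n\big]\le1+\epsilon_n\le e^{\epsilon_n}.
\]
So $\exp\{\Phi_n(S(n))-\sum_{k<n}\epsilon_k\}$ is a $\PP_0$-supermartingale with initial value at most $1$. Optional stopping and~\eqref{eq:PhiLow} give~\eqref{eq:master}.
\end{IEEEproof}

\begin{lemma}\label{lem:perf}
Let $v$ be a $\theta$-profile. Combine~\eqref{eq:stop} with a selection rule satisfying~\eqref{eq:drift}. Then
\[
P_e\le c,\qquad T_0\le(1+o(1))\,b/I^*,\qquad T_\theta\le(1+o(1))\,b/I_\theta .
\]
\end{lemma}

\begin{IEEEproof}
Taking $\alpha=0$ in~\eqref{eq:stop} shows that
\[
\tau\le N_c:=\min\{n:\ nv(0)\ge b+\rho_n\}\sim b/v(0).
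\]
If $\theta=\infty$, then $v(0)=I_\infty$, and this is the bound on $T_\theta$. By~\eqref{eq:master} with $\sigma=\tau$, we have $P_e\le\E_0e^{S_{(2)}(\tau)}\le e^{-b}=c$.

Let $0<\alpha<1$. On $\{\tau>n\}$ we have $\alpha\Delta(S(n))<b+\rho_n-nv(\alpha)$. Also $x_{(1)}=W_\alpha(x)+(1-\alpha)\Delta(x)$. So \eqref{eq:com} and~\eqref{eq:master} give
\begin{equation}\label{eq:tail}
\PP(\tau>n)\le\exp\Big\{\frac{(1-\alpha)b+\rho_n-nv(\alpha)}{\alpha}\Big\}.
\end{equation}
Only $n<N_c$ matters, and there $\rho_n\le\rho_{N_c}=o(b)$. Summing the smaller of $1$ and this bound gives $\E\tau\le(1-\alpha)b/v(\alpha)+o(b)$. Letting $\alpha\to1$ after $c\to0$ proves the bound on $T_0$.

If $0<\theta<\infty$, take $\alpha=\alpha_\theta$ in~\eqref{eq:tail}, so that $v(\alpha)=\theta\alpha$. Then
\[
\E e^{\theta\tau}\le1+\sum_{n<N_c}e^{\theta(n+1)}\PP(\tau>n)\le\exp\Big\{\frac{1-\alpha}{\alpha}\,b+o(b)\Big\}.
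\]
Since $(1-\alpha_\theta)/(\theta\alpha_\theta)=1/I_\theta$, the bound on $T_\theta$ follows.
\end{IEEEproof}

Lemma~\ref{lem:perf} and the lower bounds above prove Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:dgf}}
\label{app:dgf}

(a) Choose $\alpha\in[1/2,1)$ with $J(\alpha)=\theta$, and choose $p$ with $\max_ip_i\le\alpha$ and $H(p)=\theta$. Then $p\cdot x\le x_{(1)}-(1-\alpha)\Delta(x)$. By~\eqref{eq:mgf}, $e^{p\cdot S(n)+\theta n}$ is a $\PP_0$-submartingale. Stopping it at $\tau\wedge N$ and using~\eqref{eq:com} gives
\[
\pi_{\min}\le e^{-(1-\alpha)b}\,\E e^{\theta\tau}+\E[e^{\theta\tau};\tau>N].
\]
We may assume $\E e^{\theta\tau}<\infty$. Letting $N\to\infty$ gives $T_\theta\ge(1-\alpha)b/J(\alpha)-O(1)$. Since $\bar J(\alpha)=\theta>\theta\alpha$, we have $\alpha<\alpha_\theta$. Lemma~\ref{lem:J} now gives $J(\alpha)/(1-\alpha)<J(\alpha_\theta)/(1-\alpha_\theta)=I_\theta$.

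(b) Let $\tilde J(\alpha)$ be the right side of~\eqref{eq:sym}. The formula is trivial at $\alpha=1$, so let $1/M\le\alpha<1$. The three terms are the values of $H$ at $(\alpha,1-\alpha,0,\dots,0)$, at $(\alpha,\beta(\alpha),\dots,\beta(\alpha))$, and at the uniform vector. For the second point we use $\beta(\alpha)\le\min(\alpha,1-\alpha)$ and the symmetry of $\psi$. Hence $J\le\tilde J$.

Put $F(p)=\sum_{i\le K}\psi(p_i)$. We claim that
\begin{equation}\label{eq:F}
F(p)\ge\tilde J(\alpha)\quad\text{if }p_2\ge\dots\ge p_M\text{ and either }p_1=\alpha\text{ or }\alpha\ge p_1\ge p_2 .
\end{equation}
For $p_1=\alpha$ this is Lemma~\ref{lem:slice}(a) if $K\ge2$, and it is immediate if $K=1$. The set $\{\alpha\ge p_1\ge\dots\ge p_M\}$ is a polytope, and $F$ is concave. A vertex with $p_1<\alpha$ is uniform on the first $k\ge2$ coordinates. At such a vertex, $F=K\psi(1/k)\ge K\psi(1/M)$ if $k\ge K$, and $F=k\psi(1/k)\ge2\psi(1/2)\ge2\psi(\alpha)$ if $k<K$. This proves~\eqref{eq:F}. Since $H\ge F$ and $H$ is symmetric, \eqref{eq:sym} follows.

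For $\alpha<1/M$ we have $J(\alpha)\le h(\alpha)<h(1/M)=J(1/M)$, so $\hat\alpha\ge1/M$. By~\eqref{eq:sym}, $J$ is concave on $[1/M,1]$. Thus $v=\bar J$ is a $\theta$-profile for every $\theta$, with $\ua=\hat\alpha$.

Label the cells in decreasing order of $S_i(n)$, with the leader first. Uniqueness in~\eqref{eq:weights} and an exchange of coordinates give $p_2(n)\ge\dots\ge p_M(n)$. If $p_1(n)\ge\hat\alpha$, apply~\eqref{eq:F} with $\alpha=p_1(n)$. Otherwise $p_1(n)\ge p_2(n)$, as in the proof of Lemma~\ref{lem:super}, and we apply~\eqref{eq:F} with $\alpha=\hat\alpha$. In both cases $F(p(n))\ge v(p_1(n))$, so the DGF selection rule satisfies~\eqref{eq:drift}. Lemma~\ref{lem:perf} and Theorem~\ref{th:main}(b) complete the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:range}}
\label{app:range}

\emph{Sufficiency.} Suppose that $\bar J$ is concave on $[\alpha_{\bar\theta},1]$. Let $\ua$ be the largest maximizer of $J$ on that interval. Then $\bar J<\bar J(\ua)$ on $(\ua,1]$, so by concavity $\bar J$ is strictly decreasing on $[\ua,1]$. This forces $\bar J=J$ there. Hence $v=\min\{\bar J,\bar J(\ua)\}$ is a profile that equals $\bar J$ on $[\alpha_{\bar\theta},1]$. It is a $\theta$-profile for every $\theta\le\bar\theta$, and Lemma~\ref{lem:perf} applies.

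\emph{Necessity.} Suppose that the family exists and that $\bar J$ is not concave on $[\alpha_{\bar\theta},1]$. By continuity there are $s_1,s_2\in(\alpha_{\bar\theta},1)$ and positive weights with $w_1+w_2=1$ such that
\[
\bar J(s)<z,\qquad\text{where}\quad s=w_1s_1+w_2s_2,\quad z=w_1\bar J(s_1)+w_2\bar J(s_2).
\]
Choose $\kappa<1$ so close to $1$ that $\bar J(\kappa s)<\kappa z$. Since $\kappa z<\max J$, statement (A) of Lemma~\ref{lem:alt} holds with $\alpha=\kappa s$ and $\eta=\kappa z$.

Put $\theta_i=\bar J(s_i)/s_i\in(0,\bar\theta)$. Then $\alpha_{\theta_i}=s_i$ and $\theta_i/I_{\theta_i}=(1-s_i)/s_i$. By assumption,
\[
P_e\le e^{-b+o(b)},\qquad \E e^{\theta_i\tau}\le\exp\Big\{\frac{1-s_i}{s_i}\,b+o(b)\Big\}\quad(i=1,2).
\]
Take $N=\lceil Cb\rceil$, with $C$ so large that $\PP(\tau>N)\le c$ for small $c$, and put $\sigma=\tau\wedge N$. We have the convex combination
\[
W_{\kappa s}(S(\sigma))+\kappa z\sigma=(1-\kappa s)\,S_{(2)}(\sigma)+\sum_{i=1}^2\kappa w_is_i\big(S_{(1)}(\sigma)+\theta_i\sigma\big).
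\]
H\"older's inequality, \eqref{eq:com} and~\eqref{eq:trunc} give
\[
\log\E_0e^{W_{\kappa s}(S(\sigma))+\kappa z\sigma}\le-(1-\kappa s)b+\kappa(1-s)b+o(b)=-(1-\kappa)b+o(b).
\]
This contradicts (A).\hfill$\blacksquare$

\end{document}
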